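# The Prékopa–Leindler inequality for kernels of finite tropical rank

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The question of this paper is suggested by the way in which Prékopa [15] proved the inequality

$$\int \sup_{x+y=2t} f(x)g(y)\,dt\ \ge\ \Big(\int f^2\Big)^{1/2}\Big(\int g^2\Big)^{1/2}. \tag{1.1}$$

He passes to step functions, writes the products $a_ib_j$ of their values into a square scheme, and estimates the maxima along the lines $i+j=\text{const}$. This scheme is a matrix of rank one. What remains of (1.1) when a matrix of rank $r$ takes its place?

Since the scheme is built from products and maxima, we use the rank that belongs to these two operations. A non-negative square matrix is *tropically non-singular* if the largest of the products $\prod_i a_{i,\pi(i)}$ is positive and is attained by exactly one permutation $\pi$. The *tropical rank* of a matrix, or of a kernel $K(x,y)\ge0$, is the supremum of the orders of its tropically non-singular submatrices (see [7] for the additive notation). Our answer is the following.

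*Let $K\ge0$ be a measurable kernel on $R^n\times R^n$ of finite tropical rank $r$. Suppose that $K(x,y)\le h\big(\frac{x+y}2\big)$ almost everywhere, where $h\ge0$ is integrable. Then there are functions $f,g\ge0$ such that*

$$K(x,y)\le f(x)g(y)\ \text{ a.e.},\qquad r\int h\ \ge\ \Big(\int f^2\Big)^{1/2}\Big(\int g^2\Big)^{1/2}. \tag{1.2}$$

*The factor $r$ is best possible for every $r$ and $n$.*

For a maximum of $r$ products, (1.2) follows by using (1.1) $r$ times. The general case cannot be reduced to this one. There are zero-one matrices of tropical rank 3 in which almost all entries are ones, while every submatrix of ones covers an arbitrarily small part of the matrix. With ordinary rank in place of tropical rank, (1.2) is false. Both examples are given in Section 4.

We shall in fact treat any number $m\ge2$ of variables. Throughout the paper $\lambda_1,\dots,\lambda_m$ are fixed positive numbers with sum 1, and $t(x)=\sum\lambda_ix_i$ for $x=(x_1,\dots,x_m)\in(R^n)^m$. The classical result [14], [15], [16] is then the

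**Theorem of Prékopa and Leindler.** *If $g_1,\dots,g_m,h$ are non-negative integrable functions on $R^n$ and $\prod g_i(x_i)^{\lambda_i}\le h(t(x))$ for all $x$, then $\prod\big(\int g_i\big)^{\lambda_i}\le\int h$.*

Theorem 2, our main result, replaces the product by an arbitrary measurable kernel for which a certain number $\rho(K)$ is finite. For $m=2$ this number is the tropical rank. For $m\ge3$ it is defined by entropies and need not be an integer. Theorem 3 shows that $\rho$ is the exact constant for the kernels modelled on any given finite array and its entrywise powers. For zero-one arrays which are tight in the sense of Strassen [18], the constant is Strassen's support functional from the theory of matrix multiplication. For the relation $a+b+c\equiv0 \pmod 3$ with equal weights it is $2.7551\ldots$, the constant in the cap set bound of Ellenberg and Gijswijt [8]. Theorem 4 extends the four functions theorem of Ahlswede and Daykin [1] to matrices of tropical rank $r$, with the best constant $r^2$.

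The closest earlier work known to us concerns restricted sums $\{x+y:(x,y)\in\Theta\}$, where $\Theta\subset B_1\times B_2$. For sets $B_1,B_2$ of volume 1, Szarek and Voiculescu [19] proved that such a sum has volume at least $2^{n/2}$ if $\Theta$ contains a sufficiently large proportion of the pairs. Barthe [3] gave a functional form of their theorem. Nearly orthogonal pairs in a ball show that such a hypothesis cannot give the value $2^n$ of Brunn and Minkowski, even up to a subexponential factor. We obtain $2^n/r$ when $\Theta$ satisfies a marriage condition and is the set where a kernel of ordinary rank $r$, over any field, does not vanish (Section 5). The matrix-valued Prékopa theorem of Raufi [17] concerns a different matter, the preservation of a curvature condition under integration.

The basic tool is the entropy inequality of Section 2. Several of its ingredients are known: Knothe's coupling [12], its lexicographic optimality (compare [4]), and the derivation of such inequalities from the entropy of a suitable coupling (see e.g. [2], and [10] for the four functions theorem). The additional idea is simplest for $m=2$. Pairs with a common midpoint are matched in the worst possible way for the quadratic cost. If they occur together in a coupling which is optimal under some restrictions, then the restrictions must forbid every other way of matching them. This is tropical non-singularity, so at most $r$ pairs share a midpoint.

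**2. An entropy inequality.** Logarithms are natural and $H$ denotes Shannon entropy. For a bounded random vector $Y$ with a bounded density $p$ we put $D(Y)=-E\log p(Y)$. If $\sigma$ takes finitely many values, then

$$D(Y)=D(Y\mid\sigma)+H(\sigma)-H(\sigma\mid Y). \tag{2.1}$$

For integrable $h\ge0$, Jensen's inequality gives

$$D(Y)+E\log h(Y)\le\log\int h, \tag{2.2}$$

and the same holds for discrete variables, with $H$ and a sum.

An *array* is a non-negative function $A$ on a product $I=I_1\times\dots\times I_m$ of finite sets. If the functions $u_i:I_i\to(0,\infty)$ satisfy $A(s)\le\prod u_i(s_i)$ for all $s\in I$, then the set where equality holds is called a *contact set* of $A$. Following [18], we call $\Psi\subset I$ *tight* if there are injective real functions $z_i$ on $I_i$ such that $\sum z_i(s_i)=0$ on $\Psi$. The marginals of a probability distribution $P$ on $I$ are denoted by $P_i$. We define

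$$Z(\Psi)=\max_{P\text{ on }\Psi}\ \exp\sum\lambda_iH(P_i),\qquad Z(\emptyset)=0,$$

$$\rho(A)=\max\{Z(\Psi):\ \Psi\text{ is a tight contact set of }A\}. \tag{2.3}$$

Entrywise positive powers of $A$ have the same contact sets as $A$. A contact set of a subarray is a contact set of the whole array, since the $u_i$ may be given large values at the remaining indices. For a kernel $K:(R^n)^m\to[0,\infty)$, we let $\rho(K)$ be the supremum of $\rho$ over the restrictions of $K$ to products of finite sets.

**Lemma 1.** *Let $A\ne0$. Suppose that $P$ maximizes $\sum P(s)\log A(s)+\sum\lambda_iH(P_i)$ among the distributions on $\{A>0\}$, and denote the maximum by $\log N$. Then*

$$A(s)\le N\prod P_i(s_i)^{\lambda_i}\qquad(s\in I). \tag{2.4}$$

*The points of $\{A>0\}$ where equality holds form a contact set, which contains the support of $P$.*

Proof. Let $A(s)>0$. The derivative of the maximized expression at $P$, in the direction of the unit mass at $s$, is

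$$\log A(s)-\sum\lambda_i\log P_i(s_i)-\log N,$$

which is $+\infty$ if some $P_i(s_i)$ vanishes. These derivatives are non-positive and their $P$-average is zero. This gives (2.4), with equality on the support of $P$. Put $u_i(a)=(NP_i(a))^{\lambda_i}$ if $P_i(a)>0$. If $P_i(a)=0$, then $A$ vanishes wherever $s_i=a$, and we put $u_i(a)=1$. These functions define the required contact set. ∎

**Lemma 2.** *Fix the marginals of some distribution on $\{A>0\}$. Among the distributions $Q$ on $\{A>0\}$ with these marginals, consider those which maximize $\sum Q(s)\log A(s)$. The union of their supports is a contact set.*

*In particular, if $P$ is a distribution on a contact set $S$, then the union of the supports of all distributions on $S$ with the marginals of $P$ is a contact set.*

Proof. The dual linear programme has the constraints $\sum\log u_i(s_i)\ge\log A(s)$ for $A(s)>0$. By the strict complementarity theorem [9], there is a pair of optimal solutions such that $Q(s)>0$ exactly where the dual constraint is an equality. Every other maximizer is supported on the same set, by complementary slackness. In the particular case, the maximizers are precisely the distributions on $S$ with the given marginals. ∎

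For $m=2$ the tight sets are the matchings, that is, the sets with at most one point in each row and column, and $Z$ is their cardinality. A matching which is a contact set spans a tropically non-singular submatrix. Conversely, take a tropically non-singular submatrix and the uniform marginals on its rows and columns. Doubly stochastic matrices are mixtures of permutation matrices, so the best permutation gives the only maximizer in Lemma 2, and it is a contact set. Thus *for $m=2$ the number $\rho$ is the tropical rank.*

We next recall Knothe's coupling. Upper indices denote coordinates in $R^n$, and $\wedge,\vee$ denote the coordinatewise minimum and maximum. For a random $X=(X_1,\dots,X_m)$ we write $T=t(X)$ and

$$c(X)=\big(E[(T^1)^2],\dots,E[(T^n)^2]\big).$$

For $m=2$ and $0<\varepsilon\le\frac12$ we also use the two means

$$V=(1-\varepsilon)(X_1\wedge X_2)+\varepsilon(X_1\vee X_2),\qquad W=X_1+X_2-V. \tag{2.5}$$

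A similar pair of linear means occurs in [6].

**Lemma 3.** *Let $m$ distributions on $R^n$ with bounded densities and bounded supports be given. Let $X$ be a coupling of them for which $c(X)$ is lexicographically maximal. Then $T$ has a bounded density, and $D(T)\ge\sum\lambda_iD(X_i)$.*

*If $m=2$, then $V$ and $W$ have bounded densities, each of them determines $X$ almost surely, and $D(V)+D(W)\ge D(X_1)+D(X_2)$.*

Proof. Let $U$ be uniform on $(0,1)^n$. Knothe's coupling is defined recursively by $X_i^j=q_{ij}(U^j)$. Here $q_{ij}$ is the conditional quantile function of the $j$th coordinate under the $i$th distribution, given the values $X_i^1,\dots,X_i^{j-1}$ of the earlier coordinates. Almost surely these functions are strictly increasing and have positive derivatives almost everywhere.

This coupling is the only lexicographic maximizer. Indeed, suppose that the first $j-1$ coordinates of a maximizer are coupled in this way. For each $i$, the vectors $(X_i^1,\dots,X_i^{j-1})$ and $(U^1,\dots,U^{j-1})$ determine each other. Hence the conditional distributions of the $X_i^j$, given the latter vector, are prescribed. The expectation of a product of two bounded variables with given distributions is maximal exactly when they are coupled monotonically. Therefore the $j$th coordinates are also coupled as stated.

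Let $q$ be an increasing function on $(0,1)$ with $q'>0$ almost everywhere. The distribution function of $q(U^1)$ has the finite derivative $1/q'(u)$ at $q(u)$ for almost every $u$. So it has no singular part, and the density at $q(U^1)$ is $1/q'(U^1)$. Apply this coordinate by coordinate to a vector with $Y^j=q_j(U^j)$, where each $q_j$ is such a function and may depend on $U^1,\dots,U^{j-1}$. We find that $Y$ determines $U$ and has a density, whose value at $Y$ is $\prod_j1/q_j'(U^j)$.

The vectors $X_i,T,V,W$ are all of this form. For $T$ the derivatives are

$$\sum_i\lambda_iq_{ij}'\ \ge\ \prod_i(q_{ij}')^{\lambda_i}.$$

For $V$ and $W$ they are, almost everywhere and in some order, $(1-\varepsilon)q_{1j}'+\varepsilon q_{2j}'$ and $\varepsilon q_{1j}'+(1-\varepsilon)q_{2j}'$. Each of these is at least $\varepsilon q_{1j}'$, and their product is at least $q_{1j}'q_{2j}'$. The densities are therefore bounded, and the inequalities follow on taking logarithms and expectations. ∎

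**Theorem 1.** *Let $P$ be a distribution on a contact set $S$ of an array $A$. For each $i$, let $C_i(a)$ $(a\in I_i)$ be pairwise disjoint closed cubes in $R^n$. Then there are a random element $\sigma$ of $S$ and a random vector $X$ with the following properties. The distribution of $\sigma_i$ is $P_i$; given $\sigma_i$, the vector $X_i$ is uniform on $C_i(\sigma_i)$; and $T$ has a bounded density, with*

$$D(T)\ge\sum\lambda_iD(X_i)-\log\rho(A). \tag{2.6}$$

*If $m=2$, then for every $0<\varepsilon\le\frac12$ the vectors (2.5) have bounded densities, and*

$$D(V)+D(W)\ge D(X_1)+D(X_2)-2\log\rho(A). \tag{2.7}$$

Proof. Write $C(s)=\prod C_i(s_i)$. Call a distribution of $X$ *admissible* if it is concentrated on $\bigcup_{s\in S}C(s)$ and gives each $X_i$ the distribution required in the theorem. Choosing $s$ according to $P$, and then a uniform point of $C(s)$, gives an admissible distribution. The admissible distributions form a weakly compact set. We may therefore choose one for which $c(X)$ is lexicographically maximal. Define $\sigma$ by $X\in C(\sigma)$.

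The conditional distribution of $X$ given $\sigma=s$ can be replaced by any other coupling of its marginals without loss of admissibility. Hence Lemma 3 applies to it. Together with (2.1) this gives

$$D(T)-\sum\lambda_iD(X_i)\ \ge\ -H(\sigma\mid T)+\sum\lambda_iH(\sigma\mid X_i). \tag{2.8}$$

We shall use the following observation twice:

$$\text{if }\tilde X\text{ is admissible and }E\big(t(\tilde X)\mid T\big)=T,\text{ then }t(\tilde X)=T\text{ a.s.} \tag{2.9}$$

It holds because the $j$th component of $c(\tilde X)-c(X)$ is then $E\big[(t(\tilde X)^j-T^j)^2\big]$.

First fix $i$. Given $(T,\sigma_i)$, draw $X_i'$ from the conditional distribution of $X_i$, independently of $X$, and substitute it for $X_i$. The new vector is admissible, and $E(X_i'\mid T)=E(X_i\mid T)$. By (2.9), $X_i'=X_i$ almost surely, so the conditional distribution is degenerate. Thus

$$X_i=\xi_i(T,\sigma_i)\quad\text{a.s.}$$

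for some measurable functions with $\xi_i(t,a)\in C_i(a)$. In particular $H(\sigma\mid X_i)\ge H(\sigma\mid T,\sigma_i)$, and (2.8) yields

$$D(T)-\sum\lambda_iD(X_i)\ \ge\ -\sum\lambda_iH(\sigma_i\mid T). \tag{2.10}$$

Next consider the distributions on $S$ whose marginals are those of $\sigma$ given $T=t$. Let $Q_t$ be the one of greatest entropy. It is unique and depends measurably on $t$. Its support contains the supports of all the others, because entropy has infinite slope at a vanishing probability. By Lemma 2, this support $\Psi_t$ is a contact set of $A$.

Given $T$, draw $\tilde\sigma$ from $Q_T$ and put $\tilde X_i=\xi_i(T,\tilde\sigma_i)$. Then $\tilde X\in C(\tilde\sigma)$, and $(T,\tilde X_i)$ has the same distribution as $(T,X_i)$. So (2.9) applies again. It shows that for almost every value $t$ of $T$,

$$\sum_i\lambda_i\big(\xi_i(t,s_i)-t\big)=0\qquad(s\in\Psi_t).$$

Each $\xi_i(t,\cdot)$ is injective, since the cubes are disjoint. Taking the scalar product with a generic vector, we see that $\Psi_t$ is tight. Consequently

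$$\sum\lambda_iH(\sigma_i\mid T=t)\le\log Z(\Psi_t)\le\log\rho(A),$$

and (2.6) follows from (2.10).

Now let $m=2$, and let $S_v$ be the support of $\sigma$ given $V=v$. By Lemma 3, for almost every value $v$ of $V$, the conditional distribution of $X$ consists of one atom $(x_s,y_s)\in C(s)$ for each $s\in S_v$. The mean which defines $V$ is strictly increasing in both arguments. So, as $s$ runs through $S_v$, each $y_s^j$ is a strictly decreasing function of $x_s^j$. In particular the points $x_s$ are distinct.

Call distinct elements $s(1),\dots,s(l)$ of $S$, where $l\ge2$, a *cycle* if $\big(s(k)_1,s(k+1)_2\big)\in S$ for all $k$ modulo $l$. Suppose that some fixed cycle lies in $S_V$ with positive probability. For each such value $v$, take the smallest mass of the atoms in the cycle, and for every $k$ move this mass from $(x_{s(k)},y_{s(k)})$ to $(x_{s(k)},y_{s(k+1)})$. The resulting distribution is admissible. By the rearrangement inequality,

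$$\sum_kx_{s(k)}^jy_{s(k+1)}^j\ \ge\ \sum_kx_{s(k)}^jy_{s(k)}^j\qquad(j=1,\dots,n),$$

with strict inequality in every coordinate in which the $x_{s(k)}$ are not all equal. Hence no component of $c(X)$ decreases and at least one increases, which is impossible.

Thus $S_v$ contains no cycle. Two points in the same row or column would form a cycle, so $S_v$ is a matching. Every other matching of its rows with its columns has a point outside the contact set $S$, and therefore has a smaller product. The submatrix spanned by $S_v$ is thus tropically non-singular, and $|S_v|\le\rho(A)$. We conclude that $H(\sigma\mid V)\le\log\rho(A)$, and the same argument applies to $W$. By (2.1) and Lemma 3,

$$D(V)+D(W)\ \ge\ D(X_1\mid\sigma)+D(X_2\mid\sigma)+2H(\sigma)-2\log\rho(A).$$

Since $D(X_i)\le D(X_i\mid\sigma)+H(\sigma)$, this proves (2.7). ∎

**3. The main theorems.** We can now treat general kernels.

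**Theorem 2.** *Let $K:(R^n)^m\to[0,\infty)$ be Lebesgue measurable, with $\rho(K)<\infty$. Let $h\ge0$ be integrable on $R^n$, and suppose that $K(x)\le h(t(x))$ almost everywhere. Then there are measurable functions $f_1,\dots,f_m\ge0$ on $R^n$ such that*

$$K(x)\le\prod f_i(x_i)^{\lambda_i}\ \text{ a.e.},\qquad \int f_i\le\rho(K)\int h\quad(i=1,\dots,m). \tag{3.1}$$

Remark 1. Let $X$ be any random vector which has a joint density, and let $p_i$ be the density of $X_i$. By Hölder's inequality, (3.1) implies

$$E\Big[K(X)\prod p_i(X_i)^{-\lambda_i}\Big]\le\rho(K)\int h. \tag{3.2}$$

Remark 2. If $K=\prod g_i^{\lambda_i}$, then every contact set is a product set, and a tight product set has at most one point. So $\rho(K)\le1$. With independent $X_i$ whose densities are proportional to the $g_i$, (3.2) becomes the theorem of Prékopa and Leindler.

Remark 3. The case $m=2$, $\lambda_1=\lambda_2=\frac12$ is (1.2). It implies $\big(\iint K^2\big)^{1/2}\le r\int h$. Our sharpness statements refer to (1.2), (3.1) and (3.2). We do not know whether $r$ can be replaced by $\sqrt r$ in this weaker consequence.

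Proof of Theorem 2. We begin with an array $A\ne0$ and cubes as in Theorem 1, where all $C_i(a)$ have volume $v_i$. Suppose that $h_0\ge0$ is integrable and that $h_0\ge A(s)$ on $t(C(s))$ for every $s$. Take $N$, $P$ and the contact set $S$ from Lemma 1, and apply Theorem 1. Equality holds in (2.4) at $\sigma$, so

$$E\log A(\sigma)=\log N-\sum\lambda_iH(P_i).$$

Also $D(X_i)=H(P_i)+\log v_i$. Put $N'=N\prod v_i^{\lambda_i}$. Then (2.2) and (2.6) give

$$\log\int h_0\ \ge\ E\log A(\sigma)+D(T)\ \ge\ \log N'-\log\rho(A).$$

The numbers $F_i(a)=N'P_i(a)/v_i$ therefore satisfy

$$A(s)\le\prod F_i(s_i)^{\lambda_i},\qquad v_i\sum_aF_i(a)\le\rho(A)\int h_0. \tag{3.3}$$

For $A=0$ the same holds with $F_i=0$.

An approximation of $K$ by step functions might increase $\rho$. We shall instead restrict $K$ to shifted lattices. We may assume that $h$ is a finite Borel function. For a positive integer $k$ put $\delta=2^{-k}$ and

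$$\Lambda_k=\prod_i\frac{\delta}{\lambda_i}\mathbb Z^n,\qquad \Delta_k=\prod_i\Big[0,\frac\delta{\lambda_i}\Big)^n,\qquad \Omega_k=\prod_i\Big[-\frac k{\lambda_i},\frac k{\lambda_i}\Big)^n,$$

$$h_k(y)=\max\{h(y-\delta e):\ e\in\{0,\dots,m-1\}^n\}.$$

Translation is continuous in $L^1$, so $\int h_k\to\int h$.

For $u\in\Delta_k$ consider the array $A_u(a)=K(u+a)$, where $a\in\Lambda_k\cap\Omega_k$. For almost every $u$ we have $A_u(a)\le h(t(u)+t(a))$ for all $a$. Here $t(a)\in\delta\mathbb Z^n$. Let $0<\eta<1$, and take the disjoint cubes

$$C_i(a_i)=a_i+[0,\eta\delta/\lambda_i]^n.$$

Then $t(C(a))\subset t(a)+[0,m\delta)^n$. We may therefore use as $h_0$ the function which equals $h_k(t(u)+b)$ on $b+[0,\delta)^n$, for each $b\in\delta\mathbb Z^n$. Its integral is

$$J_k(u)=\delta^n\sum_{b\in\delta\mathbb Z^n}h_k(t(u)+b).$$

When $u$ is uniform on $\Delta_k$, the point $t(u)$ is uniform modulo $\delta\mathbb Z^n$. So the mean of $J_k$ is $\int h_k$.

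Apply (3.3) with $\eta$ close to 1, and increase the resulting numbers slightly. For almost every $u$ we obtain non-negative rational numbers $F_i^u(a_i)$ such that

$$A_u(a)\le\prod F_i^u(a_i)^{\lambda_i},\qquad \Big(\frac\delta{\lambda_i}\Big)^n\sum_{a_i}F_i^u(a_i)\le\rho(K)J_k(u)+\frac1k. \tag{3.4}$$

We take the first such system in a fixed enumeration, so that it depends measurably on $u$. Define $G_{ik}(u+a)=F_i^u(a_i)$ on $\Omega_k$, and put $G_{ik}=0$ outside $\Omega_k$ and for the exceptional $u$. These functions have three properties.

(a) $K\le\prod_iG_{ik}^{\lambda_i}$ almost everywhere on $\Omega_k$.

(b) $G_{ik}(x+b)=G_{ik}(x)$ whenever $b\in\Lambda_k$, $b_i=0$, and both points lie in $\Omega_k$.

(c) Integrate $G_{ik}$ over $x_i\in R^n$, and average over $x_j\in[-l/\lambda_j,l/\lambda_j)^n$ for $j\ne i$, where $l$ is a positive integer. The result is at most $\rho(K)\int h_k+1/k$.

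Property (c) follows by averaging (3.4) over $u$, since the cubes in question are unions of lattice cells. It implies that the $G_{ik}$ are bounded in $L^1(e^{-|x|}dx)$.

Komlós's theorem [13] states that a sequence bounded in $L^1$ of a finite measure has a subsequence such that the arithmetic means of every further subsequence converge almost everywhere to one integrable function. We can thus choose a sequence of indices $k$ along which, for every $i$, the arithmetic means of the $G_{ik}$ converge almost everywhere to a locally integrable function $G_i$.

By (a) and the concavity of the weighted geometric mean, $K\le\prod G_i^{\lambda_i}$ almost everywhere. By (b), $G_i$ is invariant, up to null sets, under a dense group of translations of the variables $x_j$, $j\ne i$. Hence $G_i(x)=f_i(x_i)$ almost everywhere for some function $f_i$. Finally, (c) and Fatou's lemma give $\int f_i\le\rho(K)\int h$. ∎

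The next theorem shows that (2.3) is the right constant for each array separately. For a zero-one array the exponent $\theta$ in it has no effect.

**Theorem 3.** *Fix an array $A\ne0$ and a dimension $n$. Consider all kernels*

$$K(x)=A\big(\ell_1(x_1),\dots,\ell_m(x_m)\big)^\theta\,\prod g_i(x_i), \tag{3.5}$$

*where $\theta>0$ and the functions $\ell_i:R^n\to I_i$, $g_i:R^n\to[0,\infty)$ are measurable. For this class, the smallest constant which can stand in place of $\rho(K)$ in (3.1), or in (3.2), is $\rho(A)$.*

Proof. We first show that $\rho(K)\le\rho(A)$. Let $\Psi$ be a non-empty tight contact set of a finite restriction of $K$. Restrict further to the product of the projections $J_i$ of $\Psi$. The $g_i$ are positive there, so $\Psi$ is a contact set of the array $A(\ell_1(x_1),\dots,\ell_m(x_m))$, defined by some functions $u_i$.

Suppose that $y,y'\in J_i$, $\ell_i(y)=\ell_i(y')$ and $u_i(y')\le u_i(y)$. Replacing the $i$th component $y$ of a point of $\Psi$ by $y'$ gives a point of $\Psi$ again, and tightness forces $y=y'$. So each $\ell_i$ is injective on $J_i$. Hence $\Psi$ is a copy of a tight contact set of a subarray of $A$, and $Z(\Psi)\le\rho(A)$.

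For the converse, write $\rho=\rho(A)$. Take a tight contact set $\Psi$ of $A$ and a distribution $P$ on it with $\sum\lambda_iH(P_i)=\log\rho$. By Lemma 2 we may replace $\Psi$ by the union of the supports of the distributions on $\Psi$ with the marginals of $P$. Each of these distributions is a maximizer in Lemma 1 for the indicator of $\Psi$. Therefore

$$\prod P_i(s_i)^{\lambda_i}=1/\rho\qquad(s\in\Psi).$$

Let $u_i$ and $z_i$ be functions which exhibit $\Psi$ as a contact set and as a tight set. Choose a vector $w$ so long that, for each $i$, the cubes

$$C_i(a)=[0,1]^n+\frac{z_i(a)}{\lambda_i}\,w$$

are disjoint. Then $t(C(s))=[0,1]^n$ for $s\in\Psi$. Put $\beta(s)=A(s)/\prod u_i(s_i)$. Let $K$ equal $\beta(s)^\theta\prod P_i(s_i)^{\lambda_i}$ on $C(s)$ and vanish elsewhere. This kernel has the form (3.5), and $K(x)\le h(t(x))$ with

$$h=\rho^{-1}\,1_{[0,1]^n}+\sum_{s\notin\Psi}\beta(s)^\theta\,1_{t(C(s))}.$$

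Since $\beta<1$ outside $\Psi$, we have $\int h\to1/\rho$ as $\theta\to\infty$. Now choose $s$ according to $P$ and let $X$ be uniform on $C(s)$. The left side of (3.2) equals 1 for every $\theta$. So no constant below $\rho$ is possible in (3.2), and hence none is possible in (3.1). ∎

**Theorem 4.** *Let $L$ be a finite distributive lattice, and let $A\ge0$ be a matrix on $L\times L$ of tropical rank $r$. Suppose that $h_1,h_2\ge0$ and*

$$A(a,b)\le h_1(a\wedge b)\,h_2(a\vee b)\qquad(a,b\in L).$$

*Then there are functions $f_1,f_2\ge0$ on $L$ such that*

$$A(a,b)\le f_1(a)f_2(b),\qquad \sum f_1\sum f_2\le r^2\sum h_1\sum h_2. \tag{3.6}$$

*For every $r\ge1$, the factor $r^2$ is the smallest one valid for all such lattices and matrices.*

Proof. We may assume that $A\ne0$ and, by Birkhoff's representation theorem, that $L$ is a sublattice of $\{0,1\}^n$. Apply Lemma 1 to $A^{1/2}$ with equal weights. It gives $A(a,b)\le N^2P_1(a)P_2(b)$, with equality on a contact set $S$ which carries $P$. We take $f_i=NP_i$, and it remains to estimate $N$.

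Use Theorem 1 with the cubes $C_i(a)=2a+[0,1]^n$, so that $D(X_i)=H(P_i)$. The point $X_1\wedge X_2$ lies in the cube belonging to $\sigma_1\wedge\sigma_2$, and $V-(X_1\wedge X_2)\in[0,3\varepsilon]^n$. By (2.1),

$$D(V)\le H(\sigma_1\wedge\sigma_2)+n\log(1+3\varepsilon).$$

The corresponding bound holds for $W$ and $\sigma_1\vee\sigma_2$. Letting $\varepsilon\to0$ in (2.7), we get

$$H(\sigma_1\wedge\sigma_2)+H(\sigma_1\vee\sigma_2)\ge H(P_1)+H(P_2)-2\log r.$$

Since $E\log A(\sigma)=2\log N-H(P_1)-H(P_2)$, the discrete form of (2.2) gives

$$\log\Big(\sum h_1\sum h_2\Big)\ge E\log A(\sigma)+H(\sigma_1\wedge\sigma_2)+H(\sigma_1\vee\sigma_2)\ge2\log\frac Nr.$$

This proves (3.6).

For sharpness, let $L$ consist of the subsets of an $r$-element set. Let $A(a,b)=1$ if $a$ is a singleton and $b$ is its complement, and let $A=0$ otherwise. Then $h_1$ and $h_2$ can be the indicators of the least and the greatest element. On the other hand, Cauchy's inequality forces $\sum f_1\sum f_2\ge r^2$. ∎

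**4. Examples of kernels to which the theorems apply.** Linear algebra gives a large class of examples. Let $\mathbb F$ be a field with a non-archimedean absolute value $|\cdot|$. Every field has the trivial one, equal to 1 on all non-zero elements. For that choice, $|M|$ below is the indicator of the set $\{M\ne0\}$.

**Theorem 5.** *Let $\Phi$ be a finite set of $m$-tuples of positive integers, and let*

$$M(x)=\sum_{b\in\Phi}c_b\prod_i\varphi_{i,b_i}(x_i),$$

*where the $c_b$ and the values of the functions $\varphi_{i,j}$ lie in $\mathbb F$. Then $\rho(|M|)\le Z(\Phi)$. In particular, $\rho(|M|)\le r$ if $M$ is a sum of $r$ products.*

For $m=2$ the last assertion is the known inequality between tropical rank and the rank of a lift [7, Proposition 4.1]. The proof below adapts Strassen's argument for support functionals [18].

Proof. Restrict $M$ to a product of finite sets. We may then assume that $\mathbb F$ is countable. Let $\Psi$ be a non-empty tight contact set of $|M|$, with functions $u_i$ and $z_i$. Replacing $u_i$ by $u_ie^{\varepsilon z_i}$, for small $\varepsilon$, does not change the contact set. Choose $\varepsilon$ so that no ratio $u_i(a)/u_i(a')$ with $a\ne a'$ is the absolute value of an element of $\mathbb F$. For every non-zero function $\varphi:I_i\to\mathbb F$, the maximum of $|\varphi|/u_i$ is then attained at a single index, which we call its leading index.

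Lemma 1, applied to the indicator of $\Phi$, gives a distribution $Q$ such that

$$Z(\Phi)\prod Q_i(b_i)^{\lambda_i}\ge1 \tag{4.1}$$

on $\Phi$. Number the functions so that $Q_i(1)\ge Q_i(2)\ge\cdots$. Then (4.1) also holds on the set $\Phi'$ of tuples which lie coordinatewise below a tuple of $\Phi$.

By Gaussian elimination, subtract from each $\varphi_{i,j}$ a combination of its predecessors, so that the result $\psi_{i,j}$ vanishes at the leading indices of the earlier non-zero $\psi_{i,j'}$. For each $i$, the non-zero $\psi_{i,j}$ then have distinct leading indices, and

$$M=\sum_{b\in\Phi'}c_b'\prod_i\psi_{i,b_i}.$$

The absolute value of each non-zero term, divided by $\prod u_i$, attains its maximum $\gamma_b$ at a single point. Different terms have different maximum points. By the ultrametric inequality, $|M|/\prod u_i$ attains its maximum exactly at the points belonging to the terms with the largest $\gamma_b$. Thus $\Psi$ is the image of a subset of $\Phi'$ under coordinatewise injections. For any distribution $P$ on $\Phi'$, (4.1) gives

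$$\sum\lambda_iH(P_i)\le-\sum_bP(b)\sum_i\lambda_i\log Q_i(b_i)\le\log Z(\Phi).$$

Hence $Z(\Psi)\le Z(\Phi)$. ∎

For a finite tensor $M$, the minimum of $Z(\Phi)$ over its expansions in bases is Strassen's upper support functional [18], [5]. Suppose that the support of $M$ is tight, and use the trivial absolute value. The support is itself a contact set, so $\rho(|M|)=Z(\{M\ne0\})$, and Theorem 5 shows that this number equals the support functional. By Theorem 3, the support functional is then the best constant in (3.1) for the kernels modelled on the support of $M$.

Three particular cases will now be discussed.

*A congruence.* Let $m=3$ and $\lambda_i=\frac13$. Let $A$ be the indicator of $a+b+c\equiv2\pmod3$ on $\{0,1,2\}^3$. A shift of one index turns this into the congruence of Section 1. Over the field of three elements, $A=1-(a+b+c-2)^2$. In the expansion into monomials, $\Phi$ may therefore be identified with the exponent triples of sum at most 2.

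Put $y=(\sqrt{33}-1)/8$ and $\pi_j=y^j/(1+y+y^2)$ for $j=0,1,2$. The distribution $\pi$ has mean $\frac23$. From $H(P_i)\le-\sum_jP_i(j)\log\pi_j$ we obtain

$$\rho(A)\le Z(\Phi)\le(1+y+y^2)\,y^{-2/3}=2.7551\ldots \tag{4.2}$$

The set $\{a+b+c=2\}$ is tight, and it is the contact set for $u_i(a)=2^{a-2/3}$. Give mass $\pi_2$ to each rearrangement of $(2,0,0)$ and mass $\pi_1/2$ to each rearrangement of $(1,1,0)$. All three marginals equal $\pi$, so equality holds in (4.2).

*Projective planes.* Index the rows of $A$ by the points and the columns by the lines of a projective plane of order $q$. Put $A=1$ at the non-incident pairs and $A=0$ otherwise. A zero-one matrix is tropically non-singular exactly when it can be rearranged into triangular form with ones on the diagonal.

Such a submatrix of order 4 would give points $p_i$ and lines $l_j$ with $p_i\in l_j$ for $i<j$ and $p_j\notin l_j$. Then $p_1\ne p_2$, and both points lie on $l_3$ and $l_4$. So $l_3=l_4$, although $p_3$ lies on only one of these lines. The vertices and sides of a triangle give a submatrix of order 3. Hence $\rho(A)=3$ for every plane.

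The proportion of ones in $A$ exceeds $1-1/q$. The incidence matrix has singular values $q+1$ and $\sqrt q$. If a submatrix of ones of $A$ covers a proportion $\alpha$ of the entries, this gives $(q+1)\alpha\le\sqrt{q\alpha}$, so $\alpha<1/q$. These are the matrices mentioned in Section 1.

*The ordinary absolute value.* The non-archimedean assumption in Theorem 5 cannot be dropped. Let $\phi$ be the standard normal density on $R^n$, and put

$$K(x,y)=|x-y|^2\sqrt{\phi(x)\phi(y)}.$$

This kernel has ordinary rank $n+2$, and

$$K(t+d,t-d)=4|d|^2e^{-|d|^2/2}\phi(t)\le\frac8e\,\phi(t).$$

For jointly normal standard vectors $X_1,X_2$ whose correlation tends to $-1$, the left side of (3.2), with equal weights, tends to $4n$. The factor needed in (1.2) is therefore at least $en/2$, which exceeds $n+2$ when $n\ge6$.

**5. Application to restricted sums.** We return to the setting of Szarek and Voiculescu. Lebesgue measure is denoted by $\mu$. Let $B_1,B_2\subset R^n$ have finite positive measure, and let $\Theta\subset B_1\times B_2$ be measurable. We say that $\Theta$ satisfies the *marriage condition* if it meets $B_1'\times B_2'$ in a set of positive measure whenever the $B_i'\subset B_i$ are measurable and

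$$\frac{\mu(B_1')}{\mu(B_1)}+\frac{\mu(B_2')}{\mu(B_2)}>1.$$

**Theorem 6.** *Suppose that $\Theta$ satisfies the marriage condition and that its indicator has tropical rank at most $r$. Then the set $\{x+y:(x,y)\in\Theta\}$ has inner measure at least*

$$\frac1r\Big(\mu(B_1)^{1/n}+\mu(B_2)^{1/n}\Big)^n. \tag{5.1}$$

*This bound is attained for every $r\ge1$, every $n$ and all values of $\mu(B_1)$, $\mu(B_2)$.*

Proof. After a dilation, the numbers $\lambda_i=\mu(B_i)^{1/n}$ have sum 1. Put $K(x,y)=1_\Theta(\lambda_1x,\lambda_2y)$. Choose a $\sigma$-compact subset of $\Theta$ of full measure, and let $h$ be the indicator of its set of sums. We may assume that $h$ is integrable. Theorem 2 gives functions $f_1,f_2$ with $\int f_i\le r\int h$ and $f_1(x)^{\lambda_1}f_2(y)^{\lambda_2}\ge1$ almost everywhere on $\{K=1\}$.

The sets $B_i/\lambda_i$ have measure 1. Let $f_i^*$ be the non-decreasing rearrangement on $(0,1)$ of the restriction of $f_i$ to $B_i/\lambda_i$. The part of $B_i/\lambda_i$ where $f_i\le f_i^*(u)$ has measure at least $u$. So the marriage condition gives

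$$f_1^*(u)^{\lambda_1}f_2^*(v)^{\lambda_2}\ge1\qquad(u+v>1).$$

The same holds with $v=1-u$ for all but countably many $u$. Integrating over $u$ and using Hölder's inequality, we obtain $1\le r\int h$, which is (5.1).

For equality, take a convex body $C$, a number $\alpha>0$ and widely separated points $w_1,\dots,w_r$. Let $\Theta=\bigcup_j(C+w_j)\times(\alpha C-w_j)$, and let $B_1,B_2$ be its projections. The set of sums is $(1+\alpha)C$. ∎

By Theorem 5, the rank hypothesis holds whenever $\Theta$ is given by a condition $\sum_{j=1}^r\varphi_j(x)\psi_j(y)\ne0$ over some field.

For another instance, cut $B_1$ into parts of equal measure labelled by the points of a projective plane of order $q$. Cut $B_2$ in the same way, using the lines. A non-empty set of points and a non-empty set of lines which are all mutually incident have at most $q+2$ members together, so the non-incident pairs satisfy the marriage condition. Their sums therefore fill at least one third of the Brunn–Minkowski bound, whatever the dimension, the plane and the cutting.

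We close with the discrete counterpart. Let $M$ be a matrix of rank $r\ge1$ over any field, with rows and columns indexed by a finite distributive lattice. Suppose that $M$ has $\nu$ non-zero entries, no two in the same row or column. If $h_1,h_2\ge0$ and $h_1(a\wedge b)h_2(a\vee b)\ge1$ wherever $M(a,b)\ne0$, then Theorems 4 and 5 and Cauchy's inequality give

$$\nu^2\le r^2\sum h_1\sum h_2. \tag{5.2}$$

In particular,

$$\big|\{a\wedge b:M(a,b)\ne0\}\big|\cdot\big|\{a\vee b:M(a,b)\ne0\}\big|\ \ge\ (\nu/r)^2.$$

For $r=1$ this is Daykin's inequality for two families of equal size.

Let the lattice be $\{0,1\}^n$, and suppose that $M$ vanishes at all pairs of Hamming distance less than $\tau n$, where $0<\tau<1$. Write $|a|$ for the number of ones in $a$. In (5.2) we may take $h_1(a)=e^{-2\beta|a|}$ and $h_2(a)=e^{2\beta(|a|-\tau n)}$ with $\beta\ge0$. Then $\nu\le r\,(2e^{-\beta\tau}\cosh\beta)^n$, and the best choice of $\beta$ gives

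$$\operatorname{rank}M\ \ge\ \nu\,\exp\Big(-nH\big(\tfrac{1-\tau}2,\tfrac{1+\tau}2\big)\Big). \tag{5.3}$$

For real matrices whose antipodal entries are non-zero, a bound of this order also follows from the polynomial method (compare [11]). In (5.3) the $\nu$ entries may form any matching, and the field is arbitrary.

For $\nu=2^n$ the bound is sharp up to a polynomial factor in $n$. To see this, partition the cube by means of a smallest covering with Hamming balls of radius $(1-\tau)n/2$. Put $M(a,b)=1$ if $a$ and the complement of $b$ lie in the same class, and $M(a,b)=0$ otherwise. The rank is the number of classes, and by the usual random covering argument this exceeds the right side of (5.3) by at most a polynomial factor.
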